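# A low-degree barrier to oracle power in multiple testing of paired hypotheses with many latent blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rebafka, Roquain and Villers showed that, in a noisy stochastic block model with fixed parameters, consistent estimation and clustering yield a multiple testing procedure that is asymptotically as powerful as an oracle knowing the blocks. We study how far this extends to sparse graphs. We take $n$ nodes and $n^\gamma$ equiprobable blocks. False nulls occur only within blocks, with probability $n^{-\beta}$, where $\beta>0$ and $\beta+\gamma<1$. The parameters are known. Under a regularity condition on the moments of the likelihood ratio, we locate a threshold given by Rényi divergences of order between 1 and 2. Above both this threshold and the oracle's, a polynomial-time procedure controls the false discovery rate and has power tending to one. Below it, the best statistics of coordinate degree between a large constant and a small power of $n$ make effectively $n^{\xi+o(1)}$ discoveries, with an explicit $\xi<1$. This is a vanishing fraction of the signals. For Gaussian data the threshold has a closed form. For every $\gamma\in(0,1)$ there are then parameters at which exhaustive search has full power and low-degree statistics have none. The lower bound is unconditional for this class of statistics. For general polynomial-time procedures it is evidence only.

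**Keywords and phrases:** multiple testing, false discovery rate, stochastic block model, low-degree lower bound, Rényi divergence.

## 1. Introduction

### 1.1. Context

When a hypothesis is tested for each pair of $n$ entities, the false nulls form a graph. Rebafka, Roquain and Villers [18] give this graph a block structure and call the result the noisy stochastic block model (NSBM). Their Theorem 7 states that a plug-in procedure asymptotically controls the false discovery rate (FDR) and matches the true discovery rate (TDR) of an oracle that knows the blocks. It assumes a fixed parameter and consistent estimation and clustering. They leave open the case of vanishing connection probabilities.

In the sparse model studied here, a bounded number of blocks does not move the first-order testing boundary. The structure matters at this order when there are polynomially many blocks, and finding them is then a difficult search problem. We determine how much of the oracle's advantage remains available to low-degree statistics, a standard proxy for efficient computation.

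### 1.2. Intuition of the result

Take $n^{2/3}$ blocks, and let each pair within a block be a signal with probability $n^{-1/6}$. There are about $n^{7/6}$ signals. Null scores are $\mathcal N(0,1)$, and signals are shifted by $\sqrt{2r\log n}$. Four regimes appear.

| Signal strength | What has power tending to one |
|---|---|
| $r<1/6$ | nothing, not even the oracle |
| $1/6<r<1/3$ | exhaustive search, but no low-degree statistic |
| $1/3<r<5/6$ | a polynomial-time procedure, but no rule that treats pairs separately |
| $r>5/6$ | a common threshold on the scores |

The value $1/3$ comes from small connected sets $H$ of pairs. Let $\rho_H$ be the probability that all pairs of $H$ are signals, and let $\Lambda_H$ be the product of their likelihood ratios. The set $H$ stands out from the noise when $\rho_H\Lambda_H>1$, which can happen when none of its pairs does. We bound the performance of every low-degree statistic by a weighted count of true sets $H$, each counted with weight $1\wedge\rho_H\Lambda_H$. As $r$ increases to $1/3$, this count approaches one discovery per node on the polynomial scale. Beyond $1/3$, almost all signals can be found.

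### 1.3. Contributions and organization of the paper

Section 2 defines the model, which has equiprobable blocks and signals within blocks only. Section 3 describes a procedure that controls the FDR for every fixed latent graph, given independent scores and a known null law. Section 4 states the results, under the scaling and moment conditions of Assumption 1.

The main contribution is Theorem 4, which gives the exact polynomial order of low-degree power below the threshold. It rests on a non-asymptotic bound that holds for an arbitrary likelihood ratio (Theorem 6). Theorems 2 and 3 give the matching positive results for known parameters. Section 5 treats Gaussian data. Proofs are in the appendices.

### 1.4. Related works

Without latent structure, sparse testing boundaries are known and are attained by the Benjamini–Hochberg (BH) procedure [3], see [1, 2].

Low-degree bounds for estimation originate in [20]. Sohn and Wein [21] obtain them from a dual certificate that depends on the latent variables, and we use this principle. For binary graphs, Chin, Mossel, Sohn and Wein [8] prove hardness below the Kesten–Stigum threshold with fewer than $\sqrt n$ blocks. With more blocks they identify a new threshold, related to the log-density threshold of [5].

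The closest works are those of Carpentier, Giraud and Verzelen [6, 7]. They establish this new threshold for estimating block memberships in binary graphs, with a lower bound at degree $O(\log n)$ and algorithms that count motifs. For Bernoulli data, the terms of our bound have the same form as theirs. Fu and Sohn [11] reach polynomial degree for one planted dense subgraph by conditioning away rare configurations. Coordinate degree comes from [13, 16]. For non-binary observations, [16] and [9] bound *detection* by quantities of chi-square type.

These results do not give our lower bound. Applying [6] to a thresholded matrix says nothing about statistics that use the scores themselves. The chi-square criterion is void throughout the Gaussian gap (Section 5). Our proof combines two certificates and switches between them according to the scores. It covers arbitrary likelihood ratios and polynomial degree. Under Assumption 1 it also gives the exact exponent inside the hard region, which to our knowledge is new even for binary graphs.

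The positive results adapt known devices: cross-fitting of tests [14], least squares over partitions [12], and motif counting [6, 7].

## 2. Multiple testing framework

### 2.1. Setting

Let $\mathcal A$ be the set of the $m=\binom n2$ pairs. The labels $Z_1,\dots,Z_n$ are independent and uniform on $\{1,\dots,Q\}$. For $e=\{i,i'\}$, put $Y_e=\mathbb 1\{Z_i=Z_{i'}\}$. For some $w\in(0,1/2]$, and independently over the pairs,
$$A_e\mid Z\sim\mathcal B(wY_e),\qquad X_e\mid Z,A\sim P_{A_e}.$$
We observe $X$ and test "$A_e=0$" for all $e$. The expected number of signals is $N=mw/Q$. This is the NSBM with equal block probabilities, one alternative law and no signal between blocks. Remark 1 relaxes the last restriction for the lower bound.

The law $P_1$ has a density $\Lambda$ with respect to $P_0$. We write $E_0$ and $E_1$ for integration of all arguments against $P_0$ and $P_1$, and $\mathbb E$ for expectation in the model.

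### 2.2. Multiple testing criteria

A procedure is a family $\varphi=(\varphi_e)$ of $\{0,1\}$-valued statistics. With $0/0=0$, let
$$\mathrm{FDR}(\varphi)=\mathbb E\frac{\sum_e(1-A_e)\varphi_e}{\sum_e\varphi_e},\quad \mathrm{MFDR}(\varphi)=\frac{\mathbb E\sum_e(1-A_e)\varphi_e}{\mathbb E\sum_e\varphi_e},\quad \mathrm{TDR}(\varphi)=\frac{\mathbb E\sum_eA_e\varphi_e}{N}.$$
The oracle of [18] maximizes the TDR at a given MFDR.

For a family $f=(f_e)$ of real statistics, put $\|f\|^2=\sum_e\mathbb Ef_e^2$. Its *effective number of discoveries* is
$$\mathsf N(f)=\Big(\sum_e\mathbb E[f_eA_e]\Big)^2\Big/\|f\|^2 .$$
For a procedure, this is the expected number of true discoveries multiplied by the precision:
$$\mathsf N(\varphi)=N\cdot\mathrm{TDR}(\varphi)\,\{1-\mathrm{MFDR}(\varphi)\}.\tag{1}$$

### 2.3. Low-degree statistics

A statistic has *coordinate degree* at most $D$ if it is a finite sum of square-integrable functions, each depending on at most $D$ entries of $X$. This includes polynomials of degree $D$ in any bounded transforms of the entries, such as $p$-values, marginal local FDRs, or indicators at several thresholds.

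Let $\mathsf N_D$ be the supremum of $\mathsf N(f)$ over families of such statistics. It is the squared norm of the orthogonal projection of $A$ on the closure of this space of families. Hence
$$\inf_f\|f-A\|^2=N-\mathsf N_D.\tag{2}$$
Suppose a procedure satisfies $\|\varphi-f\|\le\varepsilon\|\varphi\|$ for some such $f$. Splitting $\varphi$ into its projection and the remainder gives
$$\big[\mathrm{TDR}(\varphi)\{1-\mathrm{MFDR}(\varphi)\}\big]^{1/2}\le\varepsilon+(\mathsf N_D/N)^{1/2}.\tag{3}$$

We say that low-degree statistics have no power when $\mathsf N_D=o(N)$. For $D$ a power of $n$, this is commonly read as evidence of computational hardness. It is not a proof of hardness: (3) does not cover every thresholded statistic, and general low-degree conjectures have counterexamples [17].

## 3. A screening procedure

Let $p_e$ be a function of $X_e$ that is a valid $p$-value under $P_0$ and satisfies $p_e\le1/\Lambda(X_e)$. By Markov's inequality, $1\wedge\Lambda(X_e)^{-1}$ qualifies. So does the usual one-sided $p$-value for a positive Gaussian shift. For a set $B$ of scores, put
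$$u_0=P_0(B),\qquad u_1=P_1(B),\qquad\lambda=w(u_1-u_0),$$
and suppose $\lambda>0$.

> **Algorithm 1.** Input: $X$, a level $\alpha\in(0,1)$, a set $B$ and a screening rule.
>
> 1. Assign the pairs independently and uniformly to two folds $\mathcal A_1,\mathcal A_2$.
> 2. For $b=1,2$, apply the screening rule to $h_e=2\,\mathbb 1\{e\notin\mathcal A_b\}\{\mathbb 1_B(X_e)-u_0\}/\lambda$, $e\in\mathcal A$, to obtain $\hat Y^b\in\{0,1\}^{\mathcal A}$.
> 3. For $b=1,2$, run BH at level $\alpha/2$ on $\mathcal S_b=\{e\in\mathcal A_b:\hat Y^b_e=1\}$.
>
> Output: the union of the two rejection sets.

We use two screening rules.

*Exhaustive search* minimizes $\sum_e(h_e-y_e)^2$ over the arrays $y_{\{i,i'\}}=\mathbb 1\{z_i=z_{i'}\}$, $z\in\{1,\dots,Q\}^n$.

*Motif counting* uses a fixed connected graph $M$ with two non-adjacent roots and $v$ other nodes. Write $h^H=\prod_{e\in H}h_e$ and set
$$S_e=Q^v\operatorname*{average}_{\phi}\,h^{\phi(M)},\qquad\hat Y_e=\mathbb 1\{S_e\ge1/2\}.\tag{4}$$
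Here $\phi$ ranges over the injections of the nodes of $M$ into $\{1,\dots,n\}$ that send the roots, in order, to the ends of $e$. This takes $O(n^{v+2})$ operations.

## 4. Theoretical results

### 4.1. Assumptions and notation

All parameters may depend on $n$.

**Assumption 1.** We have $Q=n^{\gamma+o(1)}$ and $w=n^{-\beta+o(1)}$, with $\gamma\ge0$, $\beta>0$ and $\delta:=1-\beta-\gamma>0$. The limit
$$\psi(\tau)=\lim_n\log_nE_1[\Lambda^\tau]$$
exists, is finite and is differentiable on an open interval containing $[0,1]$, and $r:=\psi'(0)>0$.

Thus $N=n^{1+\delta+o(1)}$. The function $\psi$ is convex, and $\psi(\tau)/\tau$ is the normalized Rényi divergence of order $1+\tau$.

**Example 1.** If $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\sqrt{2r\log n},1)$, then $\psi(\tau)=r\tau(1+\tau)$. If $P_0=\mathcal B(n^{-r})$ and $P_1=\mathcal B(1)$, then $X$ is an ordinary block model and $\psi(\tau)=r\tau$.

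For $x,\tau\in[0,1]$, define
$$J(x,\tau)=x\{1-\gamma(1+\tau)\}-\beta(1+\tau)+\psi(\tau),\qquad I(x)=\min_{\tau\in[0,1]}J(x,\tau).$$
The function $I$ is continuous. Since $J$ is affine in $x$ and convex in $\tau$, the minimax theorem gives
$$I^*:=\max_{x\in[0,1]}I(x)=\min_{\tau\in[0,1]}\Big[\{1-\gamma(1+\tau)\}_+-\beta(1+\tau)+\psi(\tau)\Big].\tag{5}$$
Finally, let $\mathcal M$ be the set of integer pairs $(j,k)$ with $1\le j\le k\le\binom{j+1}2$. These correspond to connected graphs with $j+1$ nodes and $k$ edges.

### 4.2. Results

The first theorem fixes the benchmarks. Its proof uses standard arguments.

**Theorem 2** (Benchmarks).

1. *For any $n$, any inputs and any fixed $A\in\{0,1\}^{\mathcal A}$, Algorithm 1 has $\mathrm{FDR}\le\alpha$, provided the scores are independent and the null scores have law $P_0$.*
2. *Under Assumption 1, if $r>\beta$, then exhaustive search with a suitable $B$ gives $\mathrm{TDR}\to1$.*
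3. *Under Assumption 1, if $r<\beta$, then $\mathsf N(\varphi)=o(N)$ for every procedure, even one that knows $Z$. If $r<\beta+\gamma$, the same holds for procedures in which each $\varphi_e$ depends on $X_e$ alone.*

The oracle boundary is therefore $r=\beta$, and it can be reached without knowing $Z$. The sign of $I^*$ decides whether low-degree statistics follow the oracle.

**Theorem 3** (Above the threshold). *Let Assumption 1 hold, with $r>\beta$ and $I^*>0$. For a suitable set $B$ and a fixed motif $M$, Algorithm 1 runs in polynomial time and has $\mathrm{TDR}\to1$. Moreover, $\mathsf N_D/N\to1$ for some constant $D$.*

In Theorems 2(2) and 3, replacing BH by the cut-off $p_e\le n^{-s}$, with $\beta<s<r$, gives $\mathrm{MFDR}\to0$ and $\mathrm{TDR}\to1$. The positive results thus also hold for criterion (1).

**Theorem 4** (Below the threshold). *Let Assumption 1 hold, with $I^*<0$, and put*
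$$\xi=1+\max_{(j,k)\in\mathcal M}k\,I(j/k)<1 .$$
*There is a constant $D_0$ such that, for every $c\in(0,|I^*|/3)$ and every sequence $D$ with $D_0\le D\le n^c$,*
$$\mathsf N_D=n^{\xi+o(1)}.$$
*In particular, $\mathsf N_D/N\le n^{-\delta}$ for large $n$.*

The maximum is attained because $kI(j/k)\le kI^*$. Raising the degree from $D_0$ to $n^c$ does not change the exponent. When $r>\beta$ and $I^*\ne0$, the exponent is either less than $1$ or equal to $1+\delta$, with no value in between.

**Remark 1** (Signals between blocks). Independently, with probability $w_0=o(w/Q)$, turn each pair into a signal and redraw its score from $P_1$. If $w_0>0$, all connection probabilities are then positive, as in [18]. Conditional expectation given $X$ maps statistics of the new scores to statistics of $X$, and increases neither degree nor norm. The new value $\mathsf N'_D$ therefore satisfies $\sqrt{\mathsf N'_D}\le\sqrt{\mathsf N_D}+\sqrt{mw_0}$. It remains $o(N)$ in the setting of Theorem 4.

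## 5. Application to the Gaussian model

**Corollary 5.** *Consider the Gaussian model of Example 1, with $Q$ and $w$ as in Assumption 1. Put*
$$y=\min\{\sqrt\delta,\ 1-\gamma,\ 1/2\},\qquad r_0=(1-y)(1-\delta/y).$$
*Then $I^*$ has the sign of $r-r_0$, and $r_0<\beta+\gamma$. Thus Theorem 3 applies when $r>\max(\beta,r_0)$, and Theorem 4 applies when $r<r_0$. The gap $\beta<r<r_0$ is nonempty if and only if*
$$\gamma>1/2,\qquad\text{or}\qquad\delta<1/4\ \text{ and }\ \gamma>2\sqrt\delta\,(1-\sqrt\delta).$$

Every $\gamma\in(0,1)$ therefore gives a gap when $\delta$ is small enough.

For $\gamma\le1/2$, we have $r_0=1/2-\delta$ if $\delta\ge1/4$, and $r_0=(1-\sqrt\delta)^2$ otherwise. Where positive, this is the Ingster–Donoho–Jin boundary [15, 10] for a single row of $X$. Low-degree statistics can thus follow the oracle when the presence of signal in one row is detectable, and they fail below that boundary.

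For $\gamma>1/2$, we have $r_0=\beta\gamma/(1-\gamma)$ if $\delta\ge(1-\gamma)^2$, and $r_0=(1-\sqrt\delta)^2$ otherwise.

When $r>\beta$, the bracket in (5) is positive at $\tau=0$ and also at the chi-square value $\tau=1$. The gap is visible only at fractional orders.

**Example 2.** Let $\gamma=2/3$ and $\beta=1/6$, so that $r_0=1/3$. For $r\in[0.3,1/3]$ and $x\in[1/2,1]$,
$$I(x)=\frac{2x-1}{6}-\frac{(4x+1-6r)^2}{144r},\qquad I^*=\frac{3r-1}4 .$$
At $r=0.30$, $0.32$ and $0.33$, this gives $\xi\approx0.930$, $0.968$ and $0.990$. The optimal motifs are respectively an edge, a triangle and a four-cycle.

## 6. Conclusion and discussion

In the model studied here, full power with FDR control is statistically attainable down to the oracle boundary. With polynomially many blocks, low-degree statistics can stop strictly earlier. Motif counting attains both their threshold and their exponent below it.

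We have not treated the boundary cases $r=\beta$ and $I^*=0$, unequal block probabilities, or adaptation to unknown parameters. We do not claim that the range $c<|I^*|/3$ is optimal. A reduction from a standard hard problem would be a useful complement to Theorem 4.

## Appendix A: The lower bound

We identify a set $H\subset\mathcal A$ with the graph that it spans. Its rank $\operatorname{rk}H$ is its number of nodes minus its number of components. The rank is submodular, and $\mathbb E\prod_{e\in H}Y_e=Q^{-\operatorname{rk}H}$. Put
$$\rho_H=\mathbb P(A_e=1\text{ for all }e\in H)=w^{|H|}Q^{-\operatorname{rk}H},\qquad\Lambda_H(x)=\prod_{e\in H}\Lambda(x_e).$$

### A.1. A more general result

**Theorem 6.** *In the setting of Section 2.1, with no further assumption, put*
$$\Xi_{j,k}=\inf_{\tau\in[0,1]}\big(nQ^{-1-\tau}\big)^j\big(w^{1+\tau}E_1\Lambda^\tau\big)^k .$$
*Then, for every $D\ge0$,*
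$$\mathsf N_D\le n\sum_{(j,k)\in\mathcal M,\ k\le D+1}(6k^3)^{k-1}\,\Xi_{j,k}.$$

### A.2. Proof of Theorem 6

Fix a pair $o$. We construct a bounded random variable $W$ such that
$$\mathbb E[Wf(X)]=\mathbb E[A_of(X)]\tag{6}$$
for all $f$ of coordinate degree at most $D$. The projection of $A_o$ on these statistics then has squared norm at most $\mathbb EW^2$. By symmetry, $\mathsf N_D\le m\,\mathbb EW^2$.

Realize the data as $X_e=X_e^{A_e}$, where the variables $X_e^0\sim P_0$ and $X_e^1\sim P_1$ are mutually independent and independent of $(Z,A)$. Let $\mathcal H$ be the family of connected sets $H\ni o$ with $|H|\le D+1$.

**Step 1: test functions.** Let $\mathsf M_e$ denote integration of $x_e$ against $P_0$, and let $\Pi_K=\prod_{e\in K\setminus\{o\}}(\mathrm{Id}-\mathsf M_e)$. For $K\ni o$, call a bounded function $f$ of $(x_e)_{e\in K}$ a *$K$-function* if $\mathsf M_ef=0$ for all $e\in K\setminus\{o\}$.

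Take a bounded function of at most $D$ entries, and write $\mathrm{Id}=\mathsf M_e+(\mathrm{Id}-\mathsf M_e)$ for each of its arguments $e\ne o$. This expresses it as a sum of $K$-functions with $|K|\le D+1$. By linearity and truncation, it suffices to prove (6) for these.

Given $(Z,A)$, a $K$-function has mean zero as soon as $A_e=0$ for some $e\in K\setminus\{o\}$. Therefore
$$\mathbb E[A_of]=\rho_KE_1[f].\tag{7}$$

**Step 2: two certificates.** For $H\in\mathcal H$ and a bounded function $c$ of $(x_e)_{e\in H}$, define
$$R_H[c]=A_o\,c(X^1_H)\prod_{e\in H\setminus\{o\}}\frac{A_e-wY_e}{1-w}.$$
If $c\Lambda_H$ is also bounded, define
$$U_H[c]=\rho_H\,\{\Pi_H(c\Lambda_H)\}(X_H^0)\prod_{e\in H}\frac{1-A_e}{1-wY_e}.$$
For $H\subset K$, put $T(H,K)=\rho_H\rho_{K\setminus H}/\rho_K$. Subadditivity of the rank gives $0<T(H,K)\le1$, and $T(K,K)=1$.

Let $f$ be a $K$-function. If some $e$ belongs to $H\setminus K$, then integrating $A_e$ given all other variables gives $\mathbb E[R_H[c]f]=0$. Integrating $X_e^0$ gives $\mathbb E[U_H[c]f]=0$. If instead $H\subset K$, we claim that
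$$\mathbb E\big[R_H[c]f\big]=\rho_KE_1[cf],\qquad\mathbb E\big[U_H[c]f\big]=\rho_KT(H,K)E_1[cf].\tag{8}$$

For the first identity, note that $R_H[c]$ does not involve $X^0$. As in (7), only configurations with $A=1$ on $K$ contribute. On these, $R_H[c]=c(X_H^1)$.

For the second identity, only configurations with $A=0$ on $H$ and $A=1$ on $K\setminus H$ contribute. Given $Z$, their probability multiplied by $\prod_{e\in H}(1-wY_e)^{-1}$ equals $\prod_{e\in K\setminus H}wY_e$, whose mean is $\rho_{K\setminus H}$. The operator $\Pi_H$ is self-adjoint under $P_0^{\otimes H}$ and fixes $f$, so
$$\int\Pi_H(c\Lambda_H)\,f\;dP_0^{\otimes H}dP_1^{\otimes(K\setminus H)}=\int c\Lambda_Hf\;dP_0^{\otimes H}dP_1^{\otimes(K\setminus H)}=E_1[cf].$$
This proves (8).

**Step 3: orthogonality and norms.** If $H\ne H'$, take $e$ in their symmetric difference. Integrating $A_e$ shows that $R_H[c]$ and $R_{H'}[c']$ are orthogonal. Integrating $X_e^0$ does the same for $U_H[c]$ and $U_{H'}[c']$. Every product $R_H[c]U_{H'}[c']$ vanishes, even when $H=H'$, because it contains $A_o(1-A_o)$.

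Since $w\le1/2$,
$$\mathbb E\Big[\Big(\frac{A_e-wY_e}{1-w}\Big)^2\,\Big|\,Z\Big]\le2wY_e,\qquad\mathbb E\Big[\Big(\frac{1-A_e}{1-wY_e}\Big)^2\,\Big|\,Z\Big]\le2 .$$
Moreover, $\Pi_H$ is a contraction of $L^2(P_0^{\otimes H})$, and $E_0[c^2\Lambda_H^2]=E_1[c^2\Lambda_H]$. Hence
$$\mathbb ER_H[c]^2\le2^{|H|}\rho_HE_1[c^2],\qquad\mathbb EU_H[c]^2\le2^{|H|}\rho_HE_1[c^2\rho_H\Lambda_H].\tag{9}$$

**Step 4: switching between the certificates.** By (9), $U_H$ is the cheaper certificate on the set where $\rho_H\Lambda_H\le1$. Let $\chi_H$ be the indicator of this set. Define functions $c_K$ of $(x_e)_{e\in K}$, for $K\in\mathcal H$, recursively by
$$\sum_{H\in\mathcal H,\ H\subset K}c_H\,\{1-\chi_H+\chi_HT(H,K)\}=1.\tag{10}$$
The coefficient of $c_K$ is $1$, and all other coefficients lie in $[0,1]$.

We have $|c_K|\le k^{k-1}$, where $k=|K|$. Indeed $c_{\{o\}}=1$, and for $k\ge2$ induction gives
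$$|c_K|\le1+\sum_{i=0}^{k-2}\binom{k-1}i(k-1)^i=1+k^{k-1}-(k-1)^{k-1}\le k^{k-1}.$$

Identity (10) also holds for a disconnected $K\ni o$ with $|K|\le D+1$. To see this, let $K_o$ be the component of $o$. A set $H\in\mathcal H$ lies in $K$ exactly when it lies in $K_o$. In that case $T(H,K)=T(H,K_o)$, because $\rho$ is multiplicative over node-disjoint sets.

Now set
$$W=\sum_{H\in\mathcal H}\Big(R_H[c_H(1-\chi_H)]+U_H[c_H\chi_H]\Big).$$
This variable is well defined and bounded, since $\chi_H\Lambda_H\le1/\rho_H$. By (8) and (10), $\mathbb E[Wf]=\rho_KE_1[f]$ for every $K$-function with $|K|\le D+1$. Together with (7), this proves (6). Step 3 then gives
$$\mathbb EW^2\le\sum_{H\in\mathcal H}2^{|H|}|H|^{2(|H|-1)}\rho_H\,E_1[1\wedge\rho_H\Lambda_H].\tag{11}$$

**Step 5: counting.** Suppose $H$ has $j+1$ nodes and $k$ edges. Since $1\wedge z\le z^\tau$ for $\tau\in[0,1]$,
$$\rho_HE_1[1\wedge\rho_H\Lambda_H]\le n^{-j}\,\Xi_{j,k}.$$
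Since $\binom{j+1}2\le k^2$, the number of such $H\in\mathcal H$ is at most
$$n^{j-1}\frac{k^{2(k-1)}}{(k-1)!}\le n^{j-1}(3k)^{k-1}.$$
Their total contribution to (11) is thus at most $(2/n)(6k^3)^{k-1}\Xi_{j,k}$. Summing over $(j,k)$ and multiplying by $m\le n^2/2$ concludes the proof. ∎

## Appendix B: Proofs for Section 4

We use the following theorem of Ruciński and Vince [19]. For each $(j,k)\in\mathcal M$, there is a graph $H$ with $j+1$ nodes and $k$ edges in which every subgraph with $j'+1\ge2$ nodes has at most $j'k/j$ edges.

Put $x=j/k$. Applying this property to each component of a subset of $H$ gives
$$x|F|\le\operatorname{rk}F\quad\text{for all }F\subset H,\qquad x|H|=\operatorname{rk}H .\tag{12}$$
In particular, $H$ is connected. We call a connected graph satisfying (12) *$x$-balanced*.

The variables $h_e$ of Algorithm 1 are independent given $Z$, and
$$\mathbb E[h_e\mid Z]=Y_e,\qquad\mathbb E[h_e^2\mid Z]\le2(u_0+\lambda Y_e)/\lambda^2 .\tag{13}$$
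This follows from $\mathbb P(X_e\in B\mid Z)=u_0+\lambda Y_e$. The same properties hold for the version without folds, $h_e=\{\mathbb 1_B(X_e)-u_0\}/\lambda$. Put
$$\Gamma_x=2\lambda^{-1}(1+Q^xu_0/\lambda)\ge1 .$$
The three lemmas used below are proved in Section B.4.

### B.1. Proof of Theorem 2

(1) Condition on the folds and on the scores outside $\mathcal A_b$. The set $\mathcal S_b$ is then fixed, its $p$-values are independent, and the null ones are valid. So BH has conditional FDR at most $\alpha/2$ [3, 4]. The false discovery proportion of the union is at most the sum of the two proportions.

(2) Take $B=\{\Lambda\ge n^s\}$ with $\beta<s<r$. Lemma 1 gives $u_1\to1$, while $u_0\le n^{-s}=o(w)$. Thus $\lambda\sim w$. For large $n$, we have $|h_e-Y_e|\le3/\lambda$ and $\operatorname{Var}(h_e\mid Z)\le4/\lambda$.

A candidate $y$ at Hamming distance $\Delta$ from $Y$ fits at least as well as $Y$ only if
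$$\sum_e(y_e-Y_e)(h_e-Y_e)\ge\Delta/2 .$$
By Bernstein's inequality, this has conditional probability at most $\exp(-\lambda\Delta/36)$. A union bound over at most $Q^n$ candidates, followed by integration of the tail, gives
$$\mathbb E\sum_e|\hat Y^b_e-Y_e|\le36(n\log Q+1)/\lambda\le n^{1+\beta+o(1)}=o(m/Q).$$
Lemma 3 concludes.

(3) By the Cauchy–Schwarz inequality,
$$\mathsf N(\varphi)\le m\,\mathbb E\big[\mathbb P(A_e=1\mid X,Z)^2\big]=N\,E_1\Big[\frac{w\Lambda}{1-w+w\Lambda}\Big].$$
By Lemma 1, this is $o(N)$ when $r<\beta$. Conditioning on $X_e$ alone replaces $w$ by $w/Q$ inside the expectation, which gives the second claim. ∎

The second claim is sharp. If $\beta+\gamma<s<r$, the rule $\mathbb 1\{\Lambda(X_e)\ge n^s\}$ has $\mathrm{TDR}\to1$ and makes at most $mn^{-s}=o(N)$ false discoveries on average.

### B.2. Proof of Theorem 3

Choose a rational $x\in(0,1]$ with $I(x)>0$. Multiplying its numerator and denominator by a large integer, write $x=j/k$ with $(j,k)\in\mathcal M$. By Lemma 1, we can choose $B$ and $\epsilon>0$ such that $\Gamma_x^{1/x}\le n^{1-\gamma-\epsilon}$ for large $n$. Fix an integer $L\ge2$ so large that
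$$\omega:=(Q/n)\,\Gamma_x^{L/\{x(L-1)\}}\to0 .$$

Take an $x$-balanced graph with $j+1$ nodes, and mark two distinct nodes as its entry and exit. Form $M$ from $L$ copies by identifying each exit with the next entry. The roots are the first entry and the last exit. The rank is additive over the copies, so $M$ is $x$-balanced. Every path between the roots has at least $L-1$ interior nodes.

Consider $S_e$ in (4). Since $M$ is connected and has $v+2$ nodes, (13) gives $\mathbb E[S_eY_e]=1/Q$.

To bound $\mathbb ES_e^2$, let $H=\phi(M)$ and $H'=\phi'(M)$ share exactly $t$ non-root nodes. This happens for a proportion $O(n^{-t})$ of the pairs $(\phi,\phi')$, and $\operatorname{rk}(H\cup H')=2v+1-t$.

The set $F=H\cap H'$ has rank at most $t$, unless it connects all $t+2$ common nodes. In that case it joins the roots, so $t\ge L-1$, and its rank is $t+1$. In both cases $\operatorname{rk}F\le tL/(L-1)$. By (12), $|F|\le tL/\{x(L-1)\}$. Lemma 2 now yields
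$$\mathbb ES_e^2\le\frac1Q\Big\{1+\sum_{t=1}^vO(\omega^t)\Big\}.$$
Since $\mathbb EY_e^2=1/Q$, it follows that
$$\mathbb E(S_e-Y_e)^2=o(1/Q).\tag{14}$$
As $|\hat Y_e-Y_e|\le4(S_e-Y_e)^2$, Lemma 3 gives $\mathrm{TDR}\to1$.

For the last claim, compute $S_e$ without folds, so that (14) still holds. Let $G_e=\mathbb 1\{\Lambda(X_e)\ge n^s\}$ with $\beta<s<r$. The statistic $f_e=S_eG_e$ has coordinate degree at most $Lk+1$. Since $S_e$ does not use $X_e$, it is independent of $G_e$ given $Z$. Therefore
$$\mathbb E(f_e-A_e)^2\le2(w+n^{-s})\,\mathbb E(S_e-Y_e)^2+\frac2Q\big\{n^{-s}+wP_1(\Lambda<n^s)\big\}=o(w/Q).$$
By (2), $\mathsf N_{Lk+1}/N\to1$. ∎

### B.3. Proof of Theorem 4

*Upper bound.* The minimizer in (5) gives $\Xi_{j,k}\le(n^{I^*+o(1)})^k$, with an $o(1)$ that does not depend on $(j,k)\in\mathcal M$. Put $\epsilon=(|I^*|-3c)/2$. For large $n$ and all $k\le D+1$,
$$(6k^3)^{k-1}\Xi_{j,k}\le n^{-\epsilon k}.$$
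The terms with $k>k_0$ in Theorem 6 thus contribute $O(n^{1-\epsilon k_0})$, which is $O(n^\xi)$ for a large constant $k_0$. Each of the finitely many other terms contributes at most $n^{1+kI(j/k)+o(1)}$. Hence $\mathsf N_D\le n^{\xi+o(1)}$.

*Lower bound.* Let $(j,k)$ attain the maximum defining $\xi$, and set $x=j/k$ and $D_0=k$. Fix $\eta\in(0,r)$, take $B$ from Lemma 1, and use $h$ without folds. Let
$$f_e=\sum_{H\ni e}h^H,$$
where $H$ ranges over the copies of a fixed $x$-balanced graph with $j+1$ nodes. Since $\mathbb E[h_eA_e\mid Z]=Y_e$,
$$\sum_e\mathbb E[f_eA_e]\asymp n\,(n/Q)^j .$$

Next, $\|f\|^2=\sum_{H,H'}|H\cap H'|\,\mathbb E[h^Hh^{H'}]$. For $1\le t\le j$, there are $O(n^{2j+1-t})$ pairs with exactly $t+1$ common nodes. They satisfy $\operatorname{rk}(H\cup H')=2j-t$ and, by (12), $|H\cap H'|\le t/x$. Lemmas 2 and 1 give
$$\|f\|^2\le O(1)\,n\,(n/Q)^{2j}\sum_{t=1}^j\big(Q\Gamma_x^{1/x}/n\big)^t\le n\,(n/Q)^{2j}\,n^{k\{3\eta-I(x)\}+o(1)}.$$
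The last step uses $3\eta-I(x)>0$. Therefore $\mathsf N_D\ge\mathsf N(f)\ge n^{\xi-3k\eta+o(1)}$. Let $\eta\to0$. ∎

### B.4. Main lemmas

**Lemma 1.** *Under Assumption 1, $\log_n\Lambda\to r$ in $P_1$-probability. For every $x\in(0,1]$ and $\eta\in(0,r)$, there is a constant $a$ such that, for large $n$, the set $B=\{\Lambda\ge n^a\}$ satisfies $\lambda>0$ and*
$$\Gamma_x\le n^{x(1-\gamma)-I(x)+3\eta}.$$

*Proof.* We use the classical tilting argument. For $\tau\in[0,1]$, let $P^{(\tau)}$ have density proportional to $\Lambda^\tau$ with respect to $P_1$. For small $\zeta>0$, Markov's inequality gives
$$P^{(\tau)}\{\log_n\Lambda>\psi'(\tau)+\eta\}\le n^{\psi(\tau+\zeta)-\psi(\tau)-\zeta\psi'(\tau)-\zeta\eta+o(1)}\to0 .$$
The lower tail is treated in the same way with $-\zeta$. So $\log_n\Lambda\to\psi'(\tau)$ in $P^{(\tau)}$-probability. The case $\tau=0$ is the first claim.

Now let $\tau$ minimize $J(x,\cdot)$ and take $a=\psi'(\tau)-\eta$. By convexity, $a\ge r-\eta>0$. Restricting to the event $|\log_n\Lambda-\psi'(\tau)|\le\eta$ gives
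$$u_1\ge n^{\psi(\tau)-\tau\psi'(\tau)-\eta+o(1)}.$$
Also $u_0\le n^{-a}u_1$, so $\lambda\sim wu_1$. With $J'=\partial_\tau J(x,\tau)=\psi'(\tau)-\beta-x\gamma$, these bounds become
$$\lambda^{-1}\le n^{x(1-\gamma)-I(x)+\tau J'+\eta+o(1)},\qquad Q^xu_0/\lambda\le n^{-J'+\eta+o(1)}.$$
It remains to check that $\tau J'+(-J')_+=0$. At the minimizer, either $J'=0$, or $\tau=0$ and $J'\ge0$, or $\tau=1$ and $J'\le0$. The identity holds in each case. ∎

**Lemma 2.** *Let the $h_e$ be independent given $Z$ and satisfy (13). If $H$ is $x$-balanced, then for any $H'\subset\mathcal A$,*
$$\mathbb E[h^Hh^{H'}]\le Q^{-\operatorname{rk}(H\cup H')}\,\Gamma_x^{|H\cap H'|}.$$

*Proof.* Put $F=H\cap H'$ and $K=H\cup H'$. Conditioning on $Z$ and expanding the bounds (13) over $F$ gives
$$\mathbb E[h^Hh^{H'}]\le(2/\lambda)^{|F|}\sum_{C\subset F}(u_0/\lambda)^{|C|}\,Q^{-\operatorname{rk}(K\setminus C)}.$$
By submodularity and (12),
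$$\operatorname{rk}K-\operatorname{rk}(K\setminus C)\le\operatorname{rk}H-\operatorname{rk}(H\setminus C)\le x|C| .$$
The binomial formula concludes. ∎

**Lemma 3.** *Let Assumption 1 hold and let $\beta<s<r$. If $\mathbb E\sum_e|\hat Y_e^b-Y_e|=o(m/Q)$ for $b=1,2$, then Algorithm 1 has $\mathrm{TDR}\to1$. With the cut-off $n^{-s}$ in place of BH, it has $\mathrm{TDR}\to1$ and $\mathrm{MFDR}\to0$.*

*Proof.* Let $N_b=\sum_{e\in\mathcal A_b}A_e$. Two distinct pairs always have rank 2, so $N_b$ is a sum of pairwise independent indicators. Its mean is $N/2\to\infty$, and hence $N_b/N\to1/2$ in probability.

Let $V_b$ count the signals $e\in\mathcal S_b$ with $p_e\le n^{-s}$. Given $Z$ and the folds, $\hat Y^b$ is independent of $(A_e,X_e)_{e\in\mathcal A_b}$. Thus
$$\mathbb E|N_b-V_b|\le w\,\mathbb E\sum_e|\hat Y^b_e-Y_e|+NP_1(\Lambda<n^s)=o(N),$$
and $V_b/N\to1/2$ in probability.

The expected number of nulls in $\mathcal S_b$ with $p_e\le n^{-s}$ is at most $n^{-s}\,\mathbb E|\mathcal S_b|=O(n^{-s}m/Q)=o(N)$. This proves the claim about the cut-off. It also shows that $n^{-s}|\mathcal S_b|\le\alpha V_b/2$ with probability tending to one. On that event, BH rejects every $e\in\mathcal S_b$ with $p_e\le n^{-s}$. Fatou's lemma gives $\mathrm{TDR}\to1$. ∎

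## Appendix C: Computations in the Gaussian model

We prove Corollary 5. With $p=1+\tau$, the bracket in (5) equals
$$(1-\gamma p)_+-\beta p+rp(p-1).$$
Its value at $p=1$ is $\delta>0$. So $I^*$ has the sign of $r-\max_{1<p\le2}g(p)$, where
$$g(p)=\frac{\beta p-(1-\gamma p)_+}{p(p-1)}.$$

Where $\gamma p\ge1$, the function $g(p)=\beta/(p-1)$ is decreasing, so we may restrict to $\gamma p\le1$. Put $z=1-1/p$. The range becomes $0<z\le\min(1-\gamma,1/2)$, and
$$g=(1-z)(1-\delta/z)=1+\delta-z-\delta/z .$$
This increases up to $z=\sqrt\delta$ and decreases afterwards. Its maximum is therefore $r_0$, attained at $z=y$. Since $y\le1/2$, we have $r_0\le1-\delta-y<\beta+\gamma$.

It remains to compare $r_0$ with $\beta$.

- If $\gamma>1/2$, then $r_0\ge g(1/\gamma)=\beta\gamma/(1-\gamma)>\beta$.
- If $\gamma\le1/2$ and $\delta\ge1/4$, then $r_0=\beta+\gamma-1/2\le\beta$.
- If $\gamma\le1/2$ and $\delta<1/4$, then $r_0-\beta=(1-\sqrt\delta)^2-(1-\gamma-\delta)=\gamma-2\sqrt\delta\,(1-\sqrt\delta)$.

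This gives the stated condition. ∎

## References

[1] K. Abraham, I. Castillo and É. Roquain. Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52, 2024.

[2] E. Arias-Castro and S. Chen. Distribution-free multiple testing. *Electron. J. Stat.* 11, 2017.

[3] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B* 57, 1995.

[4] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 2001.

[5] A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

[6] A. Carpentier, C. Giraud and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.

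[7] A. Carpentier, C. Giraud and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities (II). arXiv:2511.21526.

[8] B. Chin, E. Mossel, Y. Sohn and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*, 2025. arXiv:2503.03047.

[9] I. Choi, P. Patil and A. Rinaldo. On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995.

[10] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.

[11] D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

[12] C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.* 43, 2015.

[13] S. B. Hopkins. *Statistical inference and the sum of squares method.* PhD thesis, Cornell University, 2018.

[14] N. Ignatiadis and W. Huber. Covariate powered cross-weighted multiple testing. *J. Roy. Statist. Soc. B* 83, 2021.

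[15] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.

[16] D. Kunisky. Low coordinate degree algorithms II: categorical signals and generalized stochastic block models. arXiv:2412.21155.

[17] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

[18] T. Rebafka, É. Roquain and F. Villers. Powerful multiple testing of paired null hypotheses using a latent graph model. *Electron. J. Stat.* 16:2796–2858, 2022.

[19] A. Ruciński and A. Vince. Strongly balanced graphs and random graphs. *J. Graph Theory* 10:251–264, 1986.

[20] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50, 2022.

[21] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
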